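# How Long Can a Cached Polar Transform Last? The Optimal Hit Rate under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

CacheMuon skips an orthogonalization whenever a stored left transform, applied to the current momentum, has orthogonality residual at most $\gamma$. We ask how often any stored transform can pass this test. We consider $n\times m$ layers with $n\to\infty$, $n/m\to y\in(0,1]$, and fixed momentum $\beta$. When Kronecker Gaussian noise with bounded column covariance dominates all but $o(n)$ directions of the momentum, we prove a closed-form lower bound on the refresh rate of every cache policy. An explicit shrinkage cache attains the bound on pure noise with white columns and known row covariance. As $\beta\to1$ and then $\gamma\to0$, the optimal refresh period is asymptotic to $(1-y)\gamma^2/(4y(1-\beta))$ for rectangular layers and to $2\gamma^4/(9(1-\beta))$ for square layers. Under isotropic Gaussian noise and the parameter schedule of CacheMuon's convergence theorem, we also show that accurate updates with a small threshold require $\Omega(y\sqrt N/\gamma^2)$ refreshes in $N$ steps. This holds on every objective with bounded smoothness constant and initial gap.

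## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Computing this factor takes several matrix products per step. CacheMuon (Dev et al., 2026) stores the left transform from one computation and applies it to later momenta for as long as the product remains nearly orthogonal.

The savings depend on the hit rate, which the analysis of Dev et al. leaves open. Their convergence theorem assumes that staleness is small, and their cost formula takes the hit rate as an input. A better solver or refresh rule might raise that rate. So might a transform designed for future momenta instead of the present one.

We determine how much such changes can achieve under Gaussian noise. A stored transform cannot depend on noise that arrives after it is computed. We calculate the smallest residual that this noise allows, optimizing over all matrices, and show that one matrix stays within that residual for an entire refresh period. Our contributions, all in the limit of large layers, are as follows.

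- We bound the hit rate of every cache policy under Kronecker Gaussian noise with bounded column covariance. The gradient signal may be arbitrarily large in $o(n)$ directions and must be small in the rest (Theorem 4.3(a)).
- We attain this bound on pure noise with white columns and known row covariance (Theorem 4.3(b)).
- On the same instance, we show that CacheMuon's own transform, computed exactly, is optimal to first order at short ages on rectangular layers. On square layers its residual is no better than that of the zero matrix (Proposition 4.5).
- For isotropic Gaussian noise, we prove an $\Omega(\sqrt N)$ refresh bound that applies to each smooth objective, under the schedule of the CacheMuon convergence theorem and a sufficiently small update error (Theorem 4.6).

## 2 Related Work

**Cheaper and less frequent orthogonalization.** Amsel et al. (2025) and Du and Su (2026) lower the cost of a fresh solve. Our lower bounds permit unlimited computation at a refresh, so they apply to any such solver. Li et al. (2026) alternate orthogonalization with row normalization, and Che (2026) bounds the loss from cached coordinate maps in terms of their drift. The closest work is Dev et al. (2026), from which we take the reuse mechanism, the residual test and the convergence theorem. It gives no bound on the achievable hit rate.

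**Stale preconditioners.** For Shampoo, Eschenhagen et al. (2025) trigger refreshes with a residual, and Nam and Ahn (2026) control staleness by adaptive damping. Regularizing a transform that will become stale is therefore an existing idea. We identify an optimal regularization for the CacheMuon test and prove that no other matrix does better.

**Muon under noise.** Xie (2026) studies the temporal correlation of polar updates driven by a Gaussian momentum buffer. Chaitanya et al. (2026) use the Marchenko–Pastur edge of such a buffer. We use this model with Kronecker covariance. Lower bounds such as those of Hübler et al. (2026) count gradient samples, whereas ours count refreshes.

**Random matrices and shrinkage.** Our cache is a nonlinear shrinkage rule in the spirit of Ledoit and Wolf (2012) and Burda and Jarosz (2021). Those works estimate a population covariance. Here the matrix to be whitened is a future sample Gram matrix that is correlated with the observed one. Lemma A.4 uses the standard leave-one-out resolvent method (Bai and Silverstein, 2010).

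## 3 Method

Let $W_t\in\mathbb R^{n\times m}$ with $n\le m$, and let $g_t$ be a stochastic gradient of $F$ at $W_t$. The iteration is
$$
M_0=0,\qquad M_t=\beta M_{t-1}+(1-\beta)g_t,\qquad W_{t+1}=W_t-\eta\hat D_t .
$$
Exact Muon takes $\hat D_t$ to be $D_t=\operatorname{polar}(M_t)$. The CacheMuon residual is
$$
\operatorname{err}(D)=\|DD^\top-I\|_F/\sqrt n .
$$
We write $s_1\ge s_2\ge\cdots$ for singular values, and $\|\cdot\|_{\rm sp}$, $\|\cdot\|_{\rm tr}$, $\|\cdot\|_p$ for the spectral, nuclear and Schatten norms. We set $\tau(X)=\operatorname{tr}(X)/n$ and $\operatorname{Var}X=\tau(X^2)-\tau(X)^2$.

### 3.1 Cache policies

A *cache policy with threshold $\gamma$* holds a matrix $Q\in\mathbb R^{n\times n}$. After seeing $g_t$, it takes one of two actions.

- On a *hit*, it keeps $Q$ and uses $\hat D_t=\alpha QM_t$, for any scalar $\alpha$ such that $\operatorname{err}(\hat D_t)\le\gamma$.
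- On a *refresh*, it uses any update and stores any matrix.

The first step is a refresh. Decisions may use the objective, the noise law, the history and private randomness, but not future noise. CacheMuon is such a policy, whatever its solver. Let $R_N$ be the number of refreshes in $N$ steps.

### 3.2 The frontier

For $y\in(0,1]$ and $q\in(0,1)$, put $\lambda=(1-q)/q$, and let $u$ be the unique root in $(0,1)$ of
$$
\lambda u=(1-u)(1-yu).\tag{1}
$$
Define
$$
\omega=\frac{yu^2(1-u)^2}{1-yu^2},\qquad
\psi_y(q)=y\Big(1-\frac{u^2}{1-y\omega}\Big),\qquad
\gamma_y(q)=\sqrt{\frac{\psi_y(q)}{1+\psi_y(q)}} .\tag{2}
$$
We will show that $\gamma_y(\beta^{2h})$ is the critical threshold for a cache of age $h$.

### 3.3 A shrinkage cache

Let $\bar A$ be the stationary mean of $M_tM_t^\top$. To serve the $h$ steps after step $a$, set $q=\beta^{2h}$ and $b=yu/(1-y\omega)$, and store
$$
Q=\Big[(1+b-bu)B^{-1}-b(1-q)B^{-1}\bar AB^{-1}\Big]^{1/2},\qquad B=qM_aM_a^\top+(1-q)\bar A .\tag{3}
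$$
On those steps use the $\alpha>0$ that minimizes the residual, given by $\alpha^2=\|QM_t\|_2^2/\|QM_t\|_4^4$. Both norms can be read from the Gram matrix that the test already forms.

## 4 Hit-Rate Analysis

Unless stated otherwise, limits are taken as $n\to\infty$ with $n/m\to y\in(0,1]$ and $N=N_n\to\infty$. The objective and covariances may depend on $n$. In statements at a fixed size, $y$ means $n/m$. The matrices $Z,Z_1,Z_2,\dots$ are independent, with independent $\mathcal N(0,1/m)$ entries.

**Assumptions.**

**(B1)** The gradient is $g_t=\nabla F(W_t)+\Sigma^{1/2}Z_t\Gamma^{1/2}$. Here $\Sigma\succ0$ is arbitrary, $\Gamma\succeq0$, $\operatorname{tr}\Gamma=m$, and $\|\Gamma\|_{\rm sp}\le K$ for a constant $K$.

With $\Lambda=\sqrt{(1+\beta)/(1-\beta)}\,\Sigma^{-1/2}$, we have $\Lambda M_t=\Xi_t+G_t$, where $\Xi_0=G_0=0$ and
$$
\Xi_t=\beta\Xi_{t-1}+\sqrt{1-\beta^2}\,Z_t\Gamma^{1/2},\qquad G_t=\beta G_{t-1}+(1-\beta)\Lambda\nabla F(W_t).
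$$

**(B2)** For every $c>0$, $\max_{t\le N}\mathbb P\big(s_{\lceil cn\rceil}(G_t)>c\big)\to0$.

Assumption (B2) allows $o(n)$ signal directions of any magnitude, and these may depend on the noise. The *pure-noise instance* is (B1) with $F$ constant and $\Gamma=I$. It satisfies (B2), and it has $\bar A=\Lambda^{-2}$.

We start with a single attempt at reuse. Fix $S\in\mathbb R^{n\times m}$ and $v\in(0,1]$, and put
$$
M=S+\sqrt v\,Z\Gamma^{1/2},\qquad C=\mathbb E MM^\top=SS^\top+vI,\qquad V=C^{-1/2}S,\qquad U=VV^\top .\tag{4}
$$
Here $S$ is the part of the momentum known when the cache is computed. Define $u_S=\tau(U)$, $\omega_S=\operatorname{Var}U$, and
$$
\theta_S=\frac{u_S}{1-y\omega_S},\qquad \psi_S=y(1-u_S\theta_S),
$$
$$
X_S=I+y\theta_S(U-u_SI),\qquad \chi_S=\tfrac1n\langle\Gamma-I,V^\top X_SV\rangle .
$$

**Proposition 4.1 (Best residual at one step).** *For every $S$ and every fixed $Q$,*
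$$
\mathbb E\operatorname{err}(QM)^2\ \ge\ \frac{\psi_S}{1+\psi_S}-2\max\{0,-\chi_S\},\qquad\text{and}\qquad y(1-u_S)\le\psi_S\le y .
$$
*If $\Gamma=I$, a multiple of $X_S^{1/2}C^{-1/2}$ attains the first bound up to $O(1/m)$.*

*Remark 4.2.* The bound requires no symmetry or equivariance of $Q$. Lemma A.4 shows that $\chi_S\ge-o(1)$ when $S$ is past noise, so anisotropic columns cannot help the cache.

**Theorem 4.3 (Optimal hit rate).** *Fix $\beta\in(0,1)$, $\gamma>0$ and an integer $h\ge1$.*

*(a) If $\gamma<\gamma_y(\beta^{2h})$, every cache policy whose run satisfies (B1) and (B2) has $\liminf\mathbb ER_N/N\ge1/h$.*

*(b) If $\gamma>\gamma_y(\beta^{2h})$, then on the pure-noise instance a policy using (3) has $\limsup\mathbb ER_N/N\le1/(h+1)$. Apart from $o(N)$ steps in expectation, its hits have Frobenius cosine at least $u^2-o(1)$ with $D_t$, where $u$ solves (1) for $q=\beta^{2h}$.*

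*In particular, suppose $\gamma^2<y/(1+y)$ and $\gamma$ is none of the values $\gamma_y(\beta^{2h})$. Then the largest asymptotic hit rate under (B1) and (B2) is exactly*
$$
1-\frac1{h_*},\qquad h_*=\min\{h\ge1:\gamma_y(\beta^{2h})>\gamma\}.
$$

*Remark 4.4.* Part (a) also holds if each refresh stores polynomially many matrices and each hit selects the best one. This follows from a union bound in Lemma A.3. In part (b), $1-u\le\psi_y(q)/y\le\gamma^2/(y(1-\gamma^2))$ when $\gamma<1$. Thus small thresholds give updates close to Muon's.

We next examine the transform that CacheMuon stores when its solver is exact.

**Proposition 4.5 (The unregularized cache).** *Consider the pure-noise instance with $\beta\in(0,1)$ and $h$ fixed. Let $q=\beta^{2h}$, and let $a\to\infty$ be deterministic.*

*(a) Let $Q=(M_aM_a^\top)^{-1/2}$. Then $\min_\alpha\operatorname{err}(\alpha QM_{a+h})^2$ converges in probability to $1$ if $y=1$. If $y<1$, it converges to $\psi'/(1+\psi')$, where*
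$$
\psi'=y(1-\theta^2)+\frac{y(1-\theta)^2}{1-y},\qquad\theta=\frac{q(1-y)}{1-yq}.
$$

*(b) If $y=1$ and $\delta<1$ is fixed, every policy has $o(N)$ expected hits with $\|\hat D_t-D_t\|_{\rm sp}\le\delta$.*

The convergence theorem of Dev et al. requires such a spectral error bound at every step. By part (b), on square pure-noise layers it can cover only a vanishing hit rate.

Our last result drops (B2). It uses the smoothness condition of Dev et al.:
$$
\|\nabla F(W)-\nabla F(W')\|_{\rm tr}\le L\|W-W'\|_{\rm sp}.\tag{5}
$$

**Theorem 4.6 (Refreshes on every smooth objective).** *There are absolute constants $c_0,c_1>0$ with the following property. Fix $L,\Delta,\sigma>0$ and $0<\gamma^2\le c_0y$. Let $F$ satisfy (5) and $F(W_1)-\inf F\le\Delta$, and let $g_t=\nabla F(W_t)+\sigma Z_t/\sqrt n$. Take $\eta=N^{-3/4}$ and $1-\beta=N^{-1/2}$. Every cache policy with threshold $\gamma$ that guarantees $\|\hat D_t-D_t\|_{\rm sp}\le1/2$ for all $t$ satisfies*
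$$
\liminf\frac{\mathbb ER_N}{\sqrt N}\ \ge\ \frac{c_1y}{\gamma^2}.
$$

*Remark 4.7.* A spectral error of at most $\bar\delta\le1$ implies $\operatorname{err}(\hat D_t)\le3\bar\delta$. For small $\bar\delta$, the inexactness hypothesis of Dev et al. therefore costs $\Omega(y\sqrt N/\bar\delta^2)$ refreshes in this setting, whichever trigger is used. Appendix A contains the proofs.

## 5 Complexity and Numerical Values

**Small thresholds.** Let $q\to1$. If $y<1$, then $1-u\sim(1-q)/(1-y)$ and $\omega=O((1-u)^2)$. If $y=1$, then $1-u\sim\sqrt{1-q}$ and $\omega\sim(1-u)/2$. Hence
$$
\gamma_y(q)^2\sim\frac{2y(1-q)}{1-y}\quad(y<1),\qquad\gamma_1(q)^2\sim\tfrac32\sqrt{1-q}.
$$
Letting $\beta\to1$ and then $\gamma\to0$ gives
$$
h_*\sim\frac{(1-y)\gamma^2}{4y(1-\beta)}\quad(y<1),\qquad h_*\sim\frac{2\gamma^4}{9(1-\beta)}\quad(y=1).
$$
In this regime, halving the threshold multiplies the number of refreshes by four on a rectangular layer and by sixteen on a square layer. For $y<1$ we also have $\psi'\sim2y(1-q)/(1-y)$, so the unregularized cache has the optimal leading constant there.

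**Values at $\beta=0.95$.** The table evaluates the limiting residuals at the momentum used in the GPT-2 runs of Dev et al.

| Cache age | 1 | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $y=1/4$, optimal | 0.232 | 0.298 | 0.337 | 0.426 | 0.447 |
| $y=1/4$, unregularized | 0.246 | 0.329 | 0.382 | 0.531 | 0.607 |
| $y=1$, optimal | 0.549 | 0.604 | 0.632 | 0.691 | 0.707 |
| $y=1$, unregularized | 1 | 1 | 1 | 1 | 1 |

At $\gamma=0.3$, the best hit rate is $2/3$ for $y=1/4$. For square layers it is zero whenever $\gamma\le0.54$.

## 6 Discussion and Limitations

The experiments of Dev et al. use $\gamma\ge2$, a range in which the zero matrix passes the test. Our bounds concern thresholds below one and do not conflict with their measured hit rates. They constrain orthogonality, and training may tolerate updates that are far from orthogonal.

The theorems are asymptotic and assume Gaussian noise. They cover left transforms with scalar rescaling, but not two-sided or nonlinear corrections on a hit. Attainment is proved only for pure noise with white columns and known $\bar A$. We count refreshes, and computing (3) adds work to each one. We have not tested (3) in training.

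## 7 Conclusion

In large noise-dominated layers, the function $\gamma_y$ limits the hit rate of every stored left transform, and shrinkage attains the limit on pure noise. On that instance CacheMuon's transform leaves little room for improvement on rectangular layers at small thresholds. On square layers regularization is necessary, and even the best cache has a lifetime of order $\gamma^4/(1-\beta)$.

## References

- N. Amsel, D. Persson, C. Musco, R. Gower (2025). The Polar Express. arXiv:2505.16932.
- Z. Bai, J. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Z. Burda, A. Jarosz (2021). Cleaning large-dimensional covariance matrices for correlated samples. arXiv:2107.01352.
- M. Chaitanya, T. Zhou, A. Gionis (2026). Does Muon need fine-grained spectral shaping? arXiv:2610.07497.
- T. Che (2026). Second-order Muon done right. arXiv:2608.09763.
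- B. Dev, S. Bohara, M. Takáč, S. Horváth (2026). CacheMuon: Using temporal preconditioning to approximate polar factor. arXiv:2606.16371.
- Z. Du, W. Su (2026). Polar Switch: Fast Muon orthogonalization with polynomial circuits. arXiv:2610.26742.
- R. Eschenhagen et al. (2025). Purifying Shampoo. arXiv:2506.03595.
- F. Hübler, T. Pethick, S. Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- O. Ledoit, M. Wolf (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics* 40.
- C. Li et al. (2026). Scaling Muon for diffusion transformers. arXiv:2608.20818.
- K. Nam, S. Ahn (2026). FOAM: Frequency and operator error-based adaptive damping method for reducing staleness-oriented error for Shampoo. arXiv:2606.02365.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
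- X. Xie (2026). Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.

## A Proofs for Section 4

We use Gaussian concentration, the Hanson–Wright inequality, and the following standard facts (Vershynin, 2018; Bai and Silverstein, 2010).

- We have $\mathbb P(\|Z\|_{\rm sp}>3)\le e^{-m/2}$ and $s_n(Z)\to1-\sqrt y$.
- The spectral distribution of $ZZ^\top$ converges to the Marchenko–Pastur law $\mathrm{MP}_y$, with density $\sqrt{(4y-(z-1-y)^2)_+}/(2\pi yz)$.
- We have $\frac1n\log\det ZZ^\top\to\int\log z\,d\mathrm{MP}_y$. This includes $y=1$, since $\det(mZZ^\top)$ is a product of independent $\chi^2$ variables.
- For $\kappa<1$, the first three inverse moments of $\mathrm{MP}_\kappa$ are $(1-\kappa)^{-1}$, $(1-\kappa)^{-3}$ and $(1+\kappa)(1-\kappa)^{-5}$.

Random limits are in probability. By rotating columns, we may take $\Gamma$ diagonal.

In the setting (4), for $Q\ne0$ let $\mu(Q)=n\,\mathbb E\|QM\|_4^4/(\mathbb E\|QM\|_2^2)^2$. Since
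$$
\operatorname{err}(D)^2=1-\tfrac2n\|D\|_2^2+\tfrac1n\|D\|_4^4,\tag{6}
$$
we have $\min_\alpha\mathbb E\operatorname{err}(\alpha QM)^2=1-1/\mu(Q)$.

**Lemma A.1.** *Scale $Q$ so that $X=C^{1/2}Q^\top QC^{1/2}$ has $\tau(X)=1$. Put $\theta=\tau(XU)\in[0,1]$, $r=y(1-\theta)$ and $\Gamma_0=\Gamma-I$. Then*
$$
\mu(Q)=\tau(X^2)+y(1-\theta^2)+\tfrac1n\big(2r\langle\Gamma_0,V^\top XV\rangle+r^2\|\Gamma_0\|_F^2\big)+e,\qquad0\le e\le\tfrac Km\tau(X^2).
$$

*Proof.* Let $P=Q^\top Q$. Then $\mathbb E\|QM\|_2^2=\operatorname{tr}(PC)=n$ and $\|QM\|_4^4=\|M^\top PM\|_F^2$. Also $S^\top PS=V^\top XV$. Since $I-U=vC^{-1}$, we have $\frac vm\operatorname{tr}P=r$.

Split $M^\top PM$ into its mean $S^\top PS+r\Gamma$, its part linear in $Z$, and its centered quadratic part. These are orthogonal in $L^2$. By Wick's formula, their expected squared Frobenius norms are, respectively,
$$
\|S^\top PS\|_F^2+2r\big(n\theta+\langle\Gamma_0,V^\top XV\rangle\big)+r^2\big(m+\|\Gamma_0\|_F^2\big),
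$$
$$
2v\operatorname{tr}(S^\top P^2S)+\tfrac{2v}m\operatorname{tr}(\Gamma S^\top P^2S),\qquad
v^2\operatorname{tr}P^2+\tfrac{v^2}{m^2}\operatorname{tr}P^2\operatorname{tr}\Gamma^2 .
$$
The first terms of the three expressions sum to $\operatorname{tr}((PC)^2)=\operatorname{tr}X^2$. In each of the last two expressions, the second term is nonnegative and at most $K/m$ times the first. Finally, $2r\theta+r^2/y=y(1-\theta^2)$. ∎

**Proof of Proposition 4.1.** Since $0\preceq U\prec I$, we have $\omega_S\le u_S(1-u_S)$. Hence $0\le\theta_S\le u_S/(1-u_S+u_S^2)\le1$. This gives the bounds on $\psi_S$. With $b=y\theta_S\in[0,1]$, it also gives $X_S\succ0$ and
$$
X_S-U=(1-b)(I-U)+b(1-u_S)I\succeq0 .\tag{7}
$$

The case $Q=0$ is trivial. Otherwise write $X=X_S+Y$, where $\tau(Y)=0$, and let $d=\tau(YU)$. We have $\tau(X_SU)=u_S+b\omega_S=\theta_S$, so
$$
\theta=\theta_S+d,\qquad\tau(X^2)=1+b^2\omega_S+2bd+\tau(Y^2).
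$$
The terms linear in $d$ cancel in the sum
$$
\tau(X^2)+y(1-\theta^2)=1+\psi_S+\tau(Y^2)-yd^2 .\tag{8}
$$

Because $\Gamma_0$ is traceless, its inner product with $V^\top YV$ involves only the traceless part of that matrix. Completing the square and using $\|V\|_{\rm sp}\le1$ gives
$$
2r\langle\Gamma_0,V^\top YV\rangle+r^2\|\Gamma_0\|_F^2\ \ge\ -\|V^\top YV\|_F^2+\frac{(nd)^2}m\ \ge\ -n\big(\tau(Y^2)-yd^2\big).
$$
This offsets the last two terms of (8), so Lemma A.1 yields $\mu(Q)\ge1+\psi_S+2r\chi_S$. The lower bound follows because $r\in[0,1]$, $\mu\ge1$, and $1-1/\mu$ is increasing and $1$-Lipschitz on $[1,\infty)$.

If $\Gamma=I$ and $X=X_S$, then $\mu=1+\psi_S+O(1/m)$. ∎

The next two lemmas turn this expectation bound into a bound that holds with high probability and tolerates a signal.

**Lemma A.2.** *For $\epsilon>0$ and $p\in\{2,4\}$, the quantity $\|QM\|_p^p$ is within a factor $1\pm\epsilon$ of its mean with probability at least $1-e^{-cm}$, for $m\ge m_0$. The constants $c>0$ and $m_0$ depend only on $\epsilon$ and $K$.*

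*Proof.* As a function of the standard Gaussian matrix $\sqrt mZ$, the norm $\|QM\|_p$ has Lipschitz constant at most $\ell=\sqrt{Kv/m}\,\|Q\|_{\rm sp}$. It therefore has subgaussian deviations of scale $O(\ell)$ about its $L^p$ norm. If $w$ is a top left singular vector of $Q$, that $L^p$ norm is at least
$$
(\mathbb E\|w^\top QM\|^2)^{1/2}\ge\sqrt v\,\|Q\|_{\rm sp}=\ell\sqrt{m/K}.\qquad∎
$$

In particular, by (6),
$$
\min_\alpha\operatorname{err}(\alpha QM)^2=1-1/\mu(Q)+o(1),\tag{9}
$$
uniformly in $S$, $v$ and $Q\neq0$.

**Lemma A.3.** *Let $\mathcal E=\inf_{Q'}\mathbb E\operatorname{err}(Q'M)^2$. For each $\epsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\epsilon$ and $K$, such that the following holds for $n\ge n_0$ and every fixed $Q$. With probability at least $1-e^{-cn}$,*
$$
\operatorname{err}(\alpha Q(M+E))^2\ge\mathcal E-\epsilon
$$
*simultaneously for all scalars $\alpha$ and all matrices $E$ with $s_{\lceil cn\rceil}(E)\le c\sqrt v$.*

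*Proof.* Take a singular value decomposition $QC^{1/2}=O_1\operatorname{diag}(d)O_2$ with $d_1\ge\dots\ge d_n$. Put $Y=O_2C^{-1/2}M$ and $\tilde E=O_2C^{-1/2}E$. Then $\mathbb EYY^\top=I$ and $s_{\lceil cn\rceil}(\tilde E)\le c$. It suffices to bound the residual of $D=\alpha\operatorname{diag}(d)(Y+\tilde E)$ for $\alpha\ge0$.

Let $k=\lceil\epsilon n/4\rceil$, and let $\Pi$ project onto the first $k$ coordinates. Put $J=(I-\Pi)\operatorname{diag}(d)/d_k$, with $J=0$ if $d_k=0$. Set $B=1+3\sqrt K$ and $\zeta=\epsilon/(32B^2)$. Choose $t_0>4$ with $\zeta(t_0^2/16-1)^2\ge1$. Outside an exponentially unlikely event,
$$
\|Y\|_{\rm sp}\le B,\qquad\|\Pi Y\|_F^2\ge k/2,\qquad\operatorname{err}(tJY)^2\ge\mathcal E-\epsilon/4\quad\text{for all }t\in[0,t_0].
$$
The last two claims follow from Lemma A.2 and (6). Here we use that $\|J\|_{\rm sp}\le1$, so $\frac1n\mathbb E\|JY\|_p^p$ is bounded in terms of $K$. Now put $t=\alpha d_k$ and take $c\le\zeta$.

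*Case $t>t_0$.* The first two bounds imply that $\Pi Y$ has at least $k/(4B^2)\ge2\zeta n$ singular values of size at least $1/2$. By Weyl's inequality, $\Pi(Y+\tilde E)$ has at least $\zeta n$ singular values of size at least $1/4$. Thus $D$ has at least $\zeta n$ singular values of size at least $t_0/4$. It follows that $\operatorname{err}(D)^2\ge1\ge\mathcal E$.

*Case $t\le t_0$.* Zeroing the first $k$ rows of $D$ gives $D'=tJ(Y+\tilde E)$, and $\operatorname{err}(D)^2\ge\operatorname{err}(D')^2-k/n$. There is an orthogonal projection $\Pi'$ of corank at most $cn$ with $\|\Pi'tJ\tilde E\|_{\rm sp}\le t_0c$. We make three comparisons:

1. Compressing $D'D'^\top-I$ by $\Pi'$ cannot increase its Frobenius norm.
2. Replacing $D'$ by $tJY$ inside the compression changes that norm by at most $\sqrt n\,t_0^2c(2B+c)$.
3. Removing the compression then changes it by at most $\sqrt{2cn}\,(1+t_0^2B^2)$.

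Hence $\operatorname{err}(D')\ge\operatorname{err}(tJY)-O_{\epsilon,K}(\sqrt c)$. Taking $c$ small and $n$ large completes the proof. ∎

We now show that white columns are the most favorable case.

**Lemma A.4.** *Let $S=\sqrt{q_n}\,Z_1\Gamma^{1/2}$, where $q_n\to q\in(0,1)$, and let $v=1-q$. Then $\chi_S\ge-o(1)$ and $\psi_S\ge\psi_y(q)-o(1)$.*

*Proof.* Put $T=vC^{-1}=I-U$, $x=\tau(T)=1-u_S$ and $w=\tau(T^2)$. Then $x^2\le w\le x$, and $x\ge v/\tau(C)=v-o(1)$. Define $z_j=\Gamma_{jj}\,yx/\lambda$, so that $\frac1n\sum_jz_j=x/\lambda$.

Let $S_j$ be column $j$ of $S$, and let $C_j=C-S_jS_j^\top\succeq vI$. Interlacing gives $|\operatorname{tr}C_j^{-p}-\operatorname{tr}C^{-p}|\le v^{-p}$ for $p=1,2$. Since $C_j$ is independent of $S_j$, Hanson–Wright and a union bound give
$$
S_j^\top C_j^{-1}S_j=z_j+o(1),\qquad vS_j^\top C_j^{-2}S_j=z_jw/x+o(1),
$$
uniformly in $j$. By the Sherman–Morrison formula,
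$$
(V^\top V)_{jj}=\frac{z_j}{1+z_j}+o(1),\qquad(V^\top TV)_{jj}=\frac wx\,\frac{z_j}{(1+z_j)^2}+o(1).\tag{10}
$$

*The bound on $\chi_S$.* With $b=y\theta_S\le1$, we have $X_S=(1+bx)I-bT$. Thus $(V^\top X_SV)_{jj}=f(z_j)+o(1)$, where
$$
f(z)=\frac{(1+bx)z}{1+z}-\frac{bw}x\frac z{(1+z)^2},\qquad(1+z)^2f'(z)=1+bx-\frac{bw}x\,\frac{1-z}{1+z}\ge0 .
$$
Since $z_j$ increases with $\Gamma_{jj}$, Chebyshev's sum inequality gives $\sum_j(\Gamma_{jj}-1)f(z_j)\ge0$. Hence $\chi_S\ge-o(1)$.

*The bound on $\psi_S$.* Sum the first identity in (10) and apply Jensen's inequality. This gives $u_S\le x/(\lambda+yx)+o(1)$, that is,
$$
\lambda u_S\le(1-u_S)(1-yu_S)+o(1).
$$
Comparison with (1) shows that $u_S\le u+o(1)$.

Next, $\frac1n\operatorname{tr}(V^\top TV)=x-w$. Cauchy–Schwarz and (10) therefore give
$$
u_S^2\le\Big(\frac1n\sum_jz_j\Big)\Big(\frac1n\sum_j\frac{z_j}{(1+z_j)^2}\Big)+o(1)=\frac{x^2(x-w)}{\lambda w}+o(1).
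$$
Solving for $w$ yields $\omega_S=w-x^2\le\Omega(u_S)+o(1)$, where
$$
\Omega(s)=(1-s)\xi(s)-(1-s)^2,\qquad\xi(s)=\frac{(1-s)^2}{(1-s)^2+\lambda s^2}.
$$
Equation (1) gives $\Omega(u)=\omega$.

It remains to show that $s^2/(1-y\Omega(s))$ is increasing on $(0,1)$. Its derivative has the sign of $2(1-y\Omega)+ys\Omega'$. We have $\Omega\le s(1-s)\le1/4$ and $\xi'=-2\xi(1-\xi)/(s(1-s))$. Therefore
$$
s\Omega'=-s\xi-2\xi(1-\xi)+2s(1-s)\ge-(3\xi-2\xi^2)\ge-9/8 .
$$
Since $3/2>9/8$, the derivative is positive. Hence $u_S^2/(1-y\omega_S)\le u^2/(1-y\omega)+o(1)$, as required. ∎

**Proof of Theorem 4.3(a).** Put $q=\beta^{2h}$ and $v=1-q$. Consider a deterministic time $a$ with $\sqrt N\le a\le N-h$. Conditionally on the history through step $a$, the cache $Q$ is fixed and
$$
\Lambda M_{a+h}=S+\sqrt v\,Z\Gamma^{1/2}+G_{a+h},\qquad S=\beta^h\Xi_a .
$$
Lemma A.4 applies to $S$ with $q_n=q(1-\beta^{2a})$. Proposition 4.1 then gives $\mathcal E\ge\gamma_y(q)^2-o(1)$.

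Apply Lemma A.3 to $Q\Lambda^{-1}$ with $\epsilon=(\gamma_y(q)^2-\gamma^2)/2$ and $E=G_{a+h}$. By (B2), with probability $1-o(1)$ no multiple of $QM_{a+h}$ passes the test. On that event, one of the steps $a+1,\dots,a+h$ is a refresh. The estimate is uniform in $a$, so we may sum it over $(1-o(1))N/h$ disjoint windows. ∎

For attainment, one matrix must work at every age up to $h$. The following scalar estimates provide this.

**Lemma A.5.** *Let $z\sim\mathrm{MP}_y$ and $U=z/(z+\lambda)$. Put $\theta_*=u/(1-y\omega)$ and $X_*=1+y\theta_*(U-u)$. Then $\mathbb EU=u$, $\operatorname{Var}U=\omega$, and*
$$
\operatorname{Var}(UX_*/\theta_*)\le\psi_y(q),\qquad\mathbb E\log U\ge2\log u .
$$

*Proof.* Put $\kappa=yu^2$, $x=1-u$ and $\xi=x/(1-\kappa)\in(0,1)$. By (1), the variable $z'=u(z+\lambda)$ satisfies $z'-1-\kappa=u(z-1-y)$. Substitution in the density shows that the measure $d\nu=(U/u)\,d\mathrm{MP}_y$ is carried to $\mathrm{MP}_\kappa$ by $z\mapsto z'$. In particular $\nu$ has mass one, so $\mathbb EU=u$.

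Let $Y=U-\mathbb E_\nu U$. Since $U=1-\lambda u/z'$, the inverse moments of $\mathrm{MP}_\kappa$ give
$$
\mathbb E_\nu U=u(1+yx\xi),\qquad
\mathbb E_\nu Y^2=\frac{(\lambda u)^2\kappa}{(1-\kappa)^3}=yx\xi(1-\xi)^2,\qquad
\mathbb E_\nu Y^3=-\frac{2(\lambda u)^3\kappa^2}{(1-\kappa)^5}\le0 .
$$
The first identity yields $\operatorname{Var}U=\kappa x\xi=\omega$. It follows that $\mathbb E[UX_*]=\theta_*$ and $X_*=(\theta_*/u)(1+yuY)$. Using $\mathbb E_\nu U\le1$ and $\mathbb E_\nu Y^3\le0$, we obtain
$$
\operatorname{Var}(UX_*/\theta_*)=\tfrac1u\mathbb E_\nu\big[U(1+yuY)^2\big]-1\le yx\xi+3y\,\mathbb E_\nu Y^2\le yx\big(\xi+3\xi(1-\xi)^2\big).
$$
Since $3\xi(1-\xi)\le1$, the right side is at most $yx$. As in Proposition 4.1, $\theta_*\le1$, so $yx\le y(1-u\theta_*)=\psi_y(q)$.

For the logarithm, note that $-\log U=\int_0^\lambda d\ell/(z+\ell)$. The formula for $\mathbb EU$ gives $\mathbb E[\ell/(z+\ell)]=1-s$ when $\ell=(1-s)(1-ys)/s$. Changing variables from $\ell$ to $s$,
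$$
-\mathbb E\log U=\int_u^1\Big(\frac1s+\frac{y(1-s)}{1-ys}\Big)ds\le\int_u^1\frac2s\,ds=-2\log u.\qquad∎
$$

**Proof of Theorem 4.3(b).** Store (3) every $h+1$ steps. If the test fails between scheduled refreshes, use the exact polar factor and store the same matrix again. It suffices to show that, for a scheduled time $a\to\infty$, each age $j\le h$ passes with probability $1-o(1)$ and has the stated cosine.

Let $A=\Xi_a\Xi_a^\top$, and regard $U$ and $X_*$ from Lemma A.5 as functions of $A$. Formula (3) says that
$$
Q^2=\Lambda P\Lambda,\qquad P=(qA+(1-q)I)^{-1}X_*\succ0 .
$$
Thus $QM_{a+j}$ has the singular values of $P^{1/2}\Xi_{a+j}$.

*The residual.* Put $q'=\beta^{2j}\ge q$ and $C'=q'A+(1-q')I$. Apply Lemma A.1 with $S=\sqrt{q'}\,\Xi_a$ and $v=1-q'$. Its matrix $X$ is
$$
X=\theta X_1+(1-\theta)X_0,\qquad X_1=\frac{PA}{\tau(PA)},\quad X_0=\frac P{\tau(P)},\quad\theta=\frac{q'\tau(PA)}{\tau(PC')}.
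$$
Both $P$ and $PA$ are bounded continuous functions of $A$, so we may replace normalized traces by their $\mathrm{MP}_y$ limits. Then $\mu\to1+\phi(\theta)$, where
$$
\phi(\theta)=y(1-\theta^2)+\operatorname{Var}\big(\theta X_1+(1-\theta)X_0\big).
$$
The parameter $\theta$ increases with $q'$ and equals $\theta_*$ at $q'=q$. Hence $\theta\in[\theta_*,1]$.

By (8), $\phi(\theta_*)=\psi_y(q)$. Also $\phi(0)\ge y>\psi_y(q)$. Since $X_1=UX_*/\theta_*$, Lemma A.5 gives $\phi(1)\le\psi_y(q)$. The function $\phi$ is a polynomial of degree at most two, so $(\phi(\theta)-\phi(\theta_*))/(\theta-\theta_*)$ is affine. It is nonpositive at $0$ and at $1$, and hence on $[0,1]$.

Thus $\phi\le\psi_y(q)$ on $[\theta_*,1]$. By (9), the residual at age $j$ is at most $\gamma_y(q)+o(1)$, which is below $\gamma$.

*The cosine.* Let $t=a+j$ and $A_t=\Xi_t\Xi_t^\top$. The product $Q(M_tM_t^\top)^{1/2}$ has positive eigenvalues. The arithmetic–geometric mean inequality gives
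$$
\langle QM_t,D_t\rangle=\operatorname{tr}\big(Q(M_tM_t^\top)^{1/2}\big)\ge n\det(PA_t)^{1/(2n)}.
$$
The normalized log-determinants of $A_t$ and $A$ have the same limit. As in (7), $X_*\succeq U$, so $PA\succeq U^2/q$. Lemma A.5 then gives $\det(PA_t)^{1/n}\ge u^4/q-o(1)$.

On the other hand, $C'\preceq A+\lambda I$, so $\frac1n\|QM_t\|_F^2=\tau(PC')+o(1)\le1/q+o(1)$. Since $\|D_t\|_F^2=n$, the cosine is at least $u^2-o(1)$. ∎

**Proof of Proposition 4.5.** For (a), apply Lemma A.1 and (9) with $P=A^{-1}$. Then $X$ is proportional to $qI+(1-q)A^{-1}$.

If $y<1$, then $\tau(A^{-1})\to1/(1-y)$ and $\operatorname{Var}(A^{-1})\to y/(1-y)^3$. This gives the stated $\theta$, together with $\operatorname{Var}X\to(1-\theta)^2y/(1-y)$. Hence $\mu\to1+\psi'$.

If $y=1$, then $\tau(A^{-1})\to\infty$. For each $\epsilon>0$, the matrix $X$ therefore tends to zero uniformly on the eigenspaces of $A$ with eigenvalue above $\epsilon$. Since $\tau(X)=1$, Cauchy–Schwarz gives $\tau(X^2)\ge(1-o(1))/\mathrm{MP}_1([0,\epsilon])$. As $\epsilon$ is arbitrary, $\mu\to\infty$.

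For (b), a hit with spectral error at most $\delta$ has condition number at most $(1+\delta)/(1-\delta)$. Let $w$ be a top right singular vector of $Q\Lambda^{-1}$, which is determined before $Z_t$ is drawn. Then
$$
\frac{s_1(QM_t)}{s_n(QM_t)}\ge\frac{\|w^\top\Xi_t\|}{s_n(\Xi_t)}.
$$
By Lemma A.2, $\|w^\top\Xi_t\|^2\ge(1-\beta^2)/2$ with probability $1-o(1)$. Meanwhile $s_n(\Xi_t)\to0$. Such a hit therefore has probability $o(1)$, uniformly in $t$. ∎

**Proof of Theorem 4.6.** We use Theorem 4.3 of Dev et al. (2026). Its proof uses their solver and staleness assumptions only through the bound $\|\hat D_t-D_t\|_{\rm sp}\le\bar\delta<1$. Under that bound, condition (5), and unbiased noise of variance at most $\sigma^2$, it gives
$$
\frac{1-\bar\delta}N\sum_{t=1}^N\mathbb E\|\nabla F(W_t)\|_{\rm tr}\le\frac\Delta{N\eta}+\frac{2\mathbb Ee_1}{N(1-\beta)}+\frac{2\beta L\eta(1+\bar\delta)}{1-\beta}+2\sigma\sqrt{n(1-\beta)}+\frac{L\eta}2(1+\bar\delta)^2,
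$$
where $e_1=\|M_1-\nabla F(W_1)\|_{\rm tr}$.

Here $\bar\delta=1/2$ and $\mathbb Ee_1\le\sqrt{2L\Delta}+\sigma\sqrt n$. The right side is thus $(2+o(1))\sigma\sqrt n\,N^{-1/4}$. The matrix $\Lambda$ is a scalar of size at most $\sqrt{2n}\,N^{1/4}/\sigma$. For large $n$, it follows that
$$
\frac1N\sum_{t=1}^N\mathbb E\|\Lambda\nabla F(W_t)\|_{\rm tr}\le8n .\tag{11}
$$

Put $c_2=1/(2(1+72^2))$, $c_0=c_2/8$ and $\ell=4\gamma^2/(c_2y)\le1/2$. Take $h=\lceil\ell\sqrt N\rceil$. Then $v=1-\beta^{2h}\ge1-e^{-2\ell}\ge\ell$. For $a\le N-h$, write
$$
\Lambda M_{a+h}=S_a+\sqrt v\,Z+E_a,\qquad S_a=\beta^h\Lambda M_a+(1-\beta^h)\Lambda\nabla F(W_a),
$$
$$
E_a=(1-\beta)\Lambda\sum_{j=1}^h\beta^{h-j}\big(\nabla F(W_{a+j})-\nabla F(W_a)\big).
$$
The matrix $Z$ is independent of the history through step $a$.

Every update has spectral norm at most $3/2$. By (5), $\|E_a\|_{\rm tr}\le\frac32\Lambda L\eta h=O(\sqrt n)$. Hence $s_{\lceil cn\rceil}(E_a)\to0$ for every fixed $c>0$.

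Next, $\mathbb E\|\Xi_a\|_{\rm tr}\le n$ and $\sum_a\|G_a\|_{\rm tr}\le\sum_a\|\Lambda\nabla F(W_a)\|_{\rm tr}$. Together with (11), these give $\sum_a\mathbb E\|S_a\|_{\rm tr}\le9nN$. By Markov's inequality,
$$
\sum_{a\le N-h}\mathbb P\big(\|S_a\|_{\rm tr}>36n\big)\le N/4 .
$$

Suppose $\|S_a\|_{\rm tr}\le36n$. At least half the singular values of $S_a$ are then at most $72$, so $1-u_{S_a}\ge c_2v$. Proposition 4.1 with $\Gamma=I$ gives
$$
\mathcal E\ge\frac nm\cdot\frac{c_2\ell}2=(2-o(1))\gamma^2 .
$$
By Lemma A.3 with $\epsilon=\gamma^2/2$, one of the steps $a+1,\dots,a+h$ is a refresh with conditional probability $1-o(1)$.

Each refresh lies in at most $h$ of these windows. Therefore $h\,\mathbb ER_N\ge(3/4-o(1))N$, which proves the theorem with $c_1=3c_2/16$. ∎
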